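\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Sm}{\mathcal S}
\newcommand{\Er}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\mathsf c}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\title{Poisson Autoregression on a Sparse Stochastic Block Model:\\ Sharp Mean-Field Errors, Uniformly in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonlinear Poisson autoregression with signed summable kernels on a directed stochastic block model with $N$ nodes and mean degree of order $d$. For dense graphs, Khabou, Marks, Corneck and Cohen proved a quenched mean-field approximation that is uniform in time when certain norms of the kernels are small. We show that the average error is $O(d^{-1/2})$ at all times, for every $d$ between a large constant and $N$. We assume only that the limit equation is stable, which allows arbitrarily large total inhibition. Under growth, smoothness and moment conditions, this stability is also necessary for an approximation that is uniform over time and over bounded initial histories. For the worst node we replace the rate $N^{\varepsilon-1/2}$ by $\sqrt{\ln N/d}$, in the subcritical case and for polynomial degrees. In both norms we find the exact leading constant, uniformly in time. The main tool is a diagonal similarity that gives the centred adjacency matrix norm $O(\sqrt d)$, even when $d$ is bounded.
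\end{abstract}

\section{Introduction}

Spike counts of neurons, case counts in an epidemic and message counts on a social network are integer-valued time series that interact through a graph. When the graph is large, one would like to replace them by independent Poisson series whose intensities solve a small deterministic system. This paper asks on which graphs, for which interactions and with what accuracy the replacement stays valid at all times.

In continuous time, Delattre, Fournier and Hoffmann \cite{DFH} obtained the rate $N^{-1/2}$ for Hawkes processes on the complete graph, and Agathe-Nerine \cite{AN1} treated inhomogeneous random graphs. Finite-time fluctuations are studied in \cite{HS,Sti}. For diluted graphs, Agathe-Nerine \cite{AN2} controls the whole trajectory up to polynomial times, assuming an exponential kernel, subcriticality and a degree much larger than $\sqrt N$. Duval and Lu\c con \cite{DL} study the local stability of the limit equation for general kernels. For diffusions, long-time results on graphs are given in \cite{Cop,LP}, and Delarue and Tse \cite{DT} derive time-uniform estimates from the stability of the linearised limit.

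In discrete time, Armillotta and Fokianos \cite{AF} study Poisson autoregressions on a given network. The work closest to ours is that of Khabou, Marks, Corneck and Cohen \cite{KMCC}, whose model and coupling we use. On a dense stochastic block model (SBM), their Theorem 3.6 bounds the average error by $CN^{-1/2}$ at all times, and their Theorem 3.11 bounds the error at the worst node by $CN^{\varepsilon-1/2}$.

Both bounds require sums of operator norms of the absolute kernels to be less than one. This is stronger than subcriticality, and it treats inhibition as if it were excitation. The proofs also use concentration of the adjacency matrix in the spectral norm, which fails at bounded mean degree \cite[Section 1.2]{LLV}.

We make four contributions. First, we bound the average error by $Cd^{-1/2}$ at all times, for all $d_0\le d\le N$, assuming only stability of the limit equation (Theorem \ref{thm:main}). Second, we bound the error at the worst node by $C\sqrt{\ln N/d}$ (Theorem \ref{thm:unif}). Third, we compute the leading constants in both bounds, so neither rate can be improved (Theorem \ref{thm:exact}). Fourth, we show in what sense the stability assumption is necessary (Theorem \ref{thm:iff}). Each statement goes beyond \cite{KMCC} already for $d=N$. The extension to bounded degrees rests on a random matrix estimate, Theorem \ref{thm:scale}.

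Section \ref{sec:def} introduces the graph, the process and the stability assumption. Section \ref{sec:cv} states the error bounds, and Section \ref{sec:sharp} their sharpness. Section \ref{sec:disc} lists what remains open. Appendix \ref{app:hawkes} treats Hawkes processes, Appendix \ref{app:lem} contains lemmas, and Appendix \ref{app:proofs} contains the proofs.

\section{Definitions and preliminary results}\label{sec:def}

\subsection{General definitions and notations}

Absolute values, positive parts, scalar functions and the order $\preceq$ act entrywise. On $\R^N$ we use the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. On $\R^q$, $\|\cdot\|$ is the uniform norm. Matrices carry the induced norms. For sequences indexed by $\N=\{0,1,\dots\}$, put $\Sm(a)=\sum_ta_t$ and $(a*b)_t=\sum_{k=0}^ta_{t-k}b_k$. We write $a^{*n}$ for convolution powers, and $\iota=a^{*0}$ for the unit.

The nodes $1,\dots,N$ form $q$ classes $I_1,\dots,I_q$ of sizes $N_h=\alpha_hN$, with fixed $\alpha_h>0$. Node $i$ has class $\cl(i)$. For $y\in\R^N$, $\av y\in\R^q$ is the vector of class averages. For $z\in\R^q$, we set $z^N=(z^{\cl(i)})_{i\le N}$.

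The jump rate $\psi:\R\to\R_+$ is non-decreasing and $L$-Lipschitz. Constants $C,c,d_0$ may change from line to line. They never depend on $N$, $d$ or time.

\subsection{The sparse stochastic block model graph}

Fix numbers $p^{\ell\to h}\in[0,1]$, not all zero, and let $1\le d\le N$. Under $\Pb$, the edge indicators $\xi^{j\to i}$, $1\le i,j\le N$, are independent Bernoulli variables with means $\frac dNp^{\cl(j)\to\cl(i)}$. The graph of \cite{KMCC} is the case $d=N$. Put
\[
\Xi=(\xi^{j\to i})_{i,j},\qquad W=\frac{\Xi-\Eb\Xi}{d},\qquad \zeta^{i\ell}=\sum_{j\in I_\ell}W_{ij},\qquad \zeta^i=\sum_{\ell}|\zeta^{i\ell}|.
\]
For fixed $d$, nodes of large degree make $\|W\|_2$ diverge as $N\to\infty$. Le, Levina and Vershynin \cite{LLV} restore concentration by reducing the weights of some edges, but doing so would change our process. We change the norm instead.

\begin{Theorem}\label{thm:scale}
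For every $r\ge1$ there are $\kappa$ and $d_0$ such that, for $d_0\le d\le N$, the following event $E^N$ has probability at least $1-N^{-r}$: there is a matrix $D=\operatorname{diag}(w_1,\dots,w_N)$ with
\[
w_i\ge1,\qquad \frac1N\sum_{i=1}^Nw_i^2\le2,\qquad \|D(\Xi-\Eb\Xi)D^{-1}\|_2\le\kappa\sqrt d .
\]
\end{Theorem}
\begin{proof}See Section \ref{pf:scale}.\end{proof}

The spectral radius of $\Xi-\Eb\Xi$ was known to be $O(\sqrt d)$ \cite{BBK}. A nonlinear recursion needs more, namely a bound in a norm that respects entrywise inequalities. This is why $D$ must be diagonal.

From now on $r$ and $\kappa$ are fixed. When $d=N$ and $\kappa$ is large, $E^N$ contains the event of \cite[Lemma 2.1]{KMCC} (take $D=I$), so its probability is at least $1-2e^{-N}$.

\subsection{Poisson autoregression on the graph}

Let $\phi^{\ell\to h}\in\ell_1(\N)$ be real kernels with $\phi_0^{\ell\to h}=0$, and let $(\mu_t)$ be a bounded sequence in $\R^q$. In \cite{KMCC}, $\mu_t$ is constant. Define
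\[
\Phi_t^{ij}=\frac1d\,\xi^{j\to i}\phi_t^{\cl(j)\to\cl(i)},\qquad K_t^{h\ell}=\alpha_\ell p^{\ell\to h}\phi_t^{\ell\to h},\qquad \varphi_t=\sum_{h,\ell}|\phi_t^{\ell\to h}| .
\]
Under $\PP$, let $\Pi_t^i$ be independent unit-rate Poisson processes, and let $\mathcal F_t$ be generated by those with time index at most $t$. The expectation $\E$ is always taken with the graph fixed. The autoregression and its mean-field approximation are
\begin{align}
x_t&=\mu_t^N+(\Phi*Y)_t,&\lambda_t&=\psi(x_t)\in\R^N,&Y_t^i&=\Pi_t^i(\lambda_t^i),\label{eq:model}\\
\bar x_t&=\mu_t+(K*\bar\lambda)_t,&\bar\lambda_t&=\psi(\bar x_t)\in\R^q,&\bar Y_t^i&=\Pi_t^i(\bar\lambda_t^{\cl(i)}).\label{eq:mf}
\end{align}
All moments are finite, by induction on $t$. The errors we estimate are
\[
\Er_t^i=\E|Y_t^i-\bar Y_t^i|=\E|\lambda_t^i-\bar\lambda_t^{\cl(i)}|,\qquad \Er_t=\frac1N\sum_{i=1}^N\Er_t^i .
\]

\subsection{Heuristics and stability of the limit equation}

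Put $\Delta_t=\Phi_t-\Eb\Phi_t$. Since $(\Eb\Phi_t)y=(K_t\av y)^N$, we have
\begin{equation}\label{eq:split}
x_t=\big(\mu_t+(K*\av Y)_t\big)^N+(\Delta*Y)_t .
\end{equation}
Nodes of one class differ only through the last term, which Theorem \ref{thm:scale} makes small. The class averages should therefore follow a slightly forced version of \eqref{eq:mf}, and stability should be needed for that equation alone. We use a form of input-to-state stability \cite{Son}.

\begin{Assumption}\label{ass:S}
There is a non-negative $g\in\ell_1(\N)$ such that, for every sequence $u$ in $\R^q$, the solution of
\begin{equation}\label{eq:forced}
z_t=\psi\big(\mu_t+(K*z)_t\big)+u_t
\end{equation}
satisfies $\|z_t-\bar\lambda_t\|\le(g*\|u\|)_t$ for all $t$.
\end{Assumption}

The choice $u_t=-\psi(\mu_t)$ gives $z=0$, so the assumption forces $\bar\lambda$ to be bounded. Restricted to $t\le T$, it always holds, with $g=\sum_{n\le T}(L\varphi)^{*n}$. Let $\bar M=L\,\Sm(|K|)$, and let $\rho$ denote the spectral radius.

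\begin{Proposition}\label{prop:suff}
Assumption \ref{ass:S} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The model is subcritical, that is, $\rho(\bar M)<1$.
\item[(b)] $q=1$ and $K_t=-a\beta^{t-1}$ for $t\ge1$, where $0<\beta<1$ and $0<aL<1+\beta$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $\delta=z-\bar\lambda$. In case (a), apply Lemma \ref{lem:conv} to $|\delta|\preceq L|K|*|\delta|+|u|$. In case (b), put $y=K*\delta$. Then $\delta_t=s_ty_t+u_t$ for some $s_t\in[0,L]$, and $y_{t+1}=(\beta-as_t)y_t-au_t$. Since $|\beta-as_t|\le\max(\beta,|\beta-aL|)<1$, a geometric $g$ works.
\end{proof}

Each of Assumptions 3.1, 3.2, 3.8 and 3.9 in \cite{KMCC} implies $\|\bar M\|_2<1$ or $\|\bar M\|<1$, and hence (a). In case (b), $\rho(\bar M)=aL/(1-\beta)$ can be arbitrarily large. Theorem \ref{thm:iff} gives a general criterion.

\section{Convergence of the SBM Poisson autoregression}\label{sec:cv}

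\subsection{Convergence in a weighted Euclidean norm}

On $E^N$, fix weights as in Theorem \ref{thm:scale}. For a possibly random $y\in\R^N$, set
\[
\|y\|_w^2=\frac1N\sum_{i=1}^Nw_i^2\,\E|y^i|^2 .
\]

\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass:S}, there are $C$ and $d_0$ such that for all $d_0\le d\le N$, on $E^N$,
\[
\sup_{t\in\N}\|x_t-\bar x_t^N\|_w\le\frac C{\sqrt d}\qquad\text{and}\qquad\sup_{t\in\N}\ \frac1N\sum_{i=1}^N\E|Y_t^i-\bar Y_t^i|\le\frac C{\sqrt d}.
\]
The constants depend on $(\mu_t)$ only through $g$ and a bound on $\sup_t\|\mu_t\|$.
\end{Theorem}
\begin{proof}See Section \ref{pf:main}.\end{proof}

Take $d=N\ge d_0$. Under Assumption 3.1 of \cite{KMCC}, the bound $CTN^{-1/2}e^{cT/\sqrt N}$ proved there for $t\le T$ becomes $CN^{-1/2}$ for all $t$.

\begin{Remark}
The orientation of the edges matters. Let $q=1$, $p^{1\to1}=1$, $\psi(x)=x_+$, $\mu_t=1$ and $\phi_t=\frac12\one_{\{t=1\}}$. Then $\rho(\bar M)=\frac12$ and $\E\lambda_t=\sum_{k\le t}(\Xi/2d)^k\one$. On an undirected random graph, $\rho(\Xi)$ is at least the square root of the largest degree. For fixed $d$ and large $N$ this exceeds $2d$ with high probability, and the error is then unbounded in time.
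\end{Remark}

\subsection{Convergence in the uniform norm}

\begin{Assumption}\label{ass:U}
Either $\rho(\bar M)<1$, or Assumption \ref{ass:S} holds and $d\ge N^\varepsilon$ for a fixed $\varepsilon>0$.
\end{Assumption}

\begin{Theorem}\label{thm:unif}
Under Assumption \ref{ass:U}, there are $C$, $c$ and $d_0$ such that for $d\ge d_0$, on $E^N\cap\{\|\zeta\|_\infty\le c\}$,
\[
\sup_{t\in\N}\max_{i}\Er_t^i\le C\big(\|\zeta\|_\infty+d^{-1/2}\big).
\]
If also $d\ge C\ln N$, then with probability at least $1-2N^{-r}$,
\[
\sup_{t\in\N}\max_i\E|Y_t^i-\bar Y_t^i|\le C\sqrt{\frac{\ln N}{d}} .
\]
\end{Theorem}
\begin{proof}See Section \ref{pf:unif}.\end{proof}

The event used in \cite[Theorem 3.11]{KMCC} implies $\|\zeta\|_\infty\le N^{\varepsilon-1/2}$, so for large $N$ the first bound contains that theorem. Logarithmic degrees are needed here. If $d\le\frac12\ln N$, then with high probability every class $h$ has a node with no incoming edge, whose intensity is $\psi(\mu_t^h)$.

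\section{Sharpness of the convergence results}\label{sec:sharp}

\subsection{Dependence on the degree and the number of nodes}

Suppose that $\psi$ is $C^1$ on a neighbourhood of the closure of $\{\bar x_t^h:t\in\N,\ h\le q\}$. Let $J_t=\operatorname{diag}\psi'(\bar x_t)$. Define $q\times q$ matrices $H_{t,k}$ by requiring, for every $u$, that the solution of
\begin{equation}\label{eq:lin}
\delta_t=J_t(K*\delta)_t+u_t\qquad\text{satisfies}\qquad(K*\delta)_t=\sum_{k<t}H_{t,k}u_k .
\end{equation}
Put $V^{h\ell}=\alpha_\ell p^{\ell\to h}(1-\frac dNp^{\ell\to h})$, $\theta_t^{h\ell}=(\phi^{\ell\to h}*\bar\lambda^\ell)_t$, and
\[
(\sigma_t^h)^2=\sum_\ell V^{h\ell}(\theta_t^{h\ell})^2,\qquad
(\tau_t^h)^2=\sum_\ell\sum_{k<t}\bar\lambda_k^\ell\Big[V^{h\ell}(\phi_{t-k}^{\ell\to h})^2+\frac d{N_\ell}(H_{t,k}^{h\ell})^2\Big].
\]
The term $\sigma$ comes from the fluctuations of the degrees, and $\tau$ from the Poisson noise.

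\begin{Theorem}\label{thm:exact}
Under this smoothness condition, the following limits hold in $\Pb$-probability.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:S}, along any sequence of pairs $(N,d)$ with $d\to\infty$,
\[
\sup_{t\in\N}\Big|\sqrt d\;\Er_t-\sqrt{\frac2\pi}\sum_h\alpha_h\psi'(\bar x_t^h)\sqrt{(\sigma_t^h)^2+(\tau_t^h)^2}\Big|\to0 .
\]
For a fixed $t$, the convergence holds without Assumption \ref{ass:S}.
\item[(b)] Under Assumption \ref{ass:U}, along any sequence with $d/\ln N\to\infty$,
\[
\sup_{t\in\N}\Big|\sqrt{\frac d{2\ln N}}\ \max_i\Er_t^i-\max_h\psi'(\bar x_t^h)\,\sigma_t^h\Big|\to0 .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}See Section \ref{pf:exact}.\end{proof}

\subsection{Dependence on the time horizon}

We now ask when an approximation can hold over an infinite horizon. Fix $\mu\in\R^q$. Let $\Omega_B$ be the set of histories $\omega=(\omega_k)_{k<0}$ with values in $[0,B]^q$. To start \eqref{eq:model} and \eqref{eq:mf} from $\omega$ means to take
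\[
\mu_t=\mu+\sum_{k<0}K_{t-k}\,\omega_k .
\]
The setting of \cite{KMCC} is $\omega=0$. We impose the growth condition
\begin{equation}\label{eq:growth}
\rho\big(\Sm(K_+)\big)\,\limsup_{x\to+\infty}\frac{\psi(x)}x<1 .
\end{equation}
Conditions of this type appear in \cite{CMM,DL}. It places no restriction on inhibition, and it is automatic when $\psi$ is bounded.

\begin{Theorem}\label{thm:iff}
Assume \eqref{eq:growth}, $\psi\in C^1$ and $\sum_tt\varphi_t<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $\lambda_\infty$ such that $\bar\lambda_t\to\lambda_\infty$ uniformly on each $\Omega_B$, and
\[
\det\Big(I-J\sum_tK_ts^t\Big)\ne0\qquad\text{for all complex }|s|\le1,
\]
where $J=\operatorname{diag}\psi'(x_\infty)$ and $x_\infty=\mu+\Sm(K)\lambda_\infty$.
\item[(ii)] For each $B$, Assumption \ref{ass:S} holds with one $g$ for all $\omega\in\Omega_B$.
\item[(iii)] For each $B$ there is $C_B$ such that, for $d=N\to\infty$,
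\[
\Pb\Big(\sup_{\omega\in\Omega_B}\sup_{t\in\N}\Er_t\le C_BN^{-1/2}\Big)\to1 .
\]
\end{enumerate}
The condition $\sum_tt\varphi_t<\infty$ is used only for (iii)$\Rightarrow$(i).
\end{Theorem}
\begin{proof}See Section \ref{pf:iff}.\end{proof}

\section{Discussion}\label{sec:disc}

In the setting of Theorem \ref{thm:iff}, a time-uniform approximation on dense graphs implies one at every degree $d\ge d_0$, because (iii) gives (ii) and Theorem \ref{thm:main} then applies. Two questions remain open. Theorem \ref{thm:unif} does not cover stable models with $\rho(\bar M)\ge1$ when $\ln N\ll d=N^{o(1)}$. Also, our necessity statement concerns all bounded histories together. We do not characterise the models for which the approximation holds from the empty history alone.

\appendix
\bigskip
{\centering\Large Supplementary Material\par}

\section{Analogy with Hawkes processes}\label{app:hawkes}

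In this section time is continuous, $\phi^{\ell\to h}\in L^1\cap L^2(\R_+)$, and sums over time become integrals. Let $Z$ be the Hawkes process with intensity $\lambda_t=\psi(x_t)$, where $x_t=\mu^N+\int_0^{t-}\Phi_{t-s}\,dZ_s$. It exists and has finite means \cite{DFH}. Let $\bar\lambda=\psi(\mu+K*\bar\lambda)$.

\begin{Theorem}
Suppose that there is $g\in L^1(\R_+)$ such that every locally integrable solution of \eqref{eq:forced} satisfies $\|z_t-\bar\lambda_t\|\le C\|u_t\|+(g*\|u\|)_t$. Then for $d_0\le d\le N$, on $E^N$, we have $\sup_{t\ge0}\|\lambda_t-\bar\lambda_t^N\|_w\le Cd^{-1/2}$.
\end{Theorem}
\begin{proof}
As before, $\bar\lambda$ is bounded. Put $M_t=\int_0^{t-}\Phi_{t-s}(dZ_s-\lambda_sds)$, so that
\[
x_t=\big(\mu+(K*\av\lambda)_t\big)^N+v_t,\qquad v_t=(\Delta*\lambda)_t+M_t .
\]
Let $\beta_T=1+\sup_{t\le T}\|\lambda_t\|_w$. This is finite. Indeed, every multiple of $\varphi$ has a locally integrable resolvent. This first bounds $\E\lambda_t$ on $[0,T]$, hence $\|M_t\|_w$, and then $\|\lambda_t\|_w$.

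By Lemma \ref{lem:norm}, the $j$th column of $\Phi_s$ satisfies $\|\Phi_se_j\|_w\le C\varphi_sw_j(Nd)^{-1/2}$. Hence, for $t\le T$,
\[
\|M_t\|_w^2=\sum_j\int_0^t\|\Phi_{t-s}e_j\|_w^2\,\E\lambda_s^j\,ds\le\frac{C\beta_T}d,\qquad\|v_t\|_w\le\frac{C\beta_T}{\sqrt d}.
\]
The function $z=\av\lambda$ solves \eqref{eq:forced} with $|u_t|\preceq L\av{|v_t|}$. The hypothesis and Minkowski's inequality give $\|\lambda_t-\bar\lambda_t^N\|_w\le C\beta_Td^{-1/2}$. Thus $\beta_T\le C+C\beta_Td^{-1/2}$, and $\beta_T\le2C$ for large $d$.
\end{proof}

The hypothesis holds when $\rho(\bar M)<1$, with $g=\|\sum_{n\ge1}(L|K|)^{*n}\|$.

\section{Technical lemmata}\label{app:lem}

The first lemma is standard; see \cite[Lemma B.1]{KMCC}.

\begin{Lemma}\label{lem:conv}
Let $(A_t)$ be non-negative square matrices with $A_0=0$ and $\rho(\Sm(A))<1$. Then $R=\sum_{n\ge0}A^{*n}$ is summable, and $y\preceq A*y+b$ implies $y\preceq R*b$.
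\end{Lemma}
\begin{proof}
We have $\Sm(A^{*n})=\Sm(A)^n$. Iterate the inequality, and use $A_t^{*n}=0$ for $n>t$.
\end{proof}

\begin{Lemma}\label{lem:llv}
For $d\ge d_0$, the following holds with probability at least $1-N^{-r-1}$. Let $\mathcal H$ be any set of at most $N/d$ nodes. Let $0\preceq\Xi'\preceq\Xi$ agree with $\Xi$ on $\mathcal H^c\times\mathcal H^c$ and have row and column sums at most $19d$. Then $\|\Xi'-\Eb\Xi\|_2\le C\sqrt d$.
\end{Lemma}
\begin{proof}
Consider an undirected graph on $n$ vertices with independent edges of probabilities $p_{ij}$, adjacency matrix $A$, and $\hat d=n\max p_{ij}\ge1$. Theorem 2.1 of \cite{LLV} states that, for $s\ge1$, the following holds with probability at least $1-n^{-s}$. If the weights of the edges incident to at most $10n/\hat d$ vertices are reduced in any way, and the resulting matrix $A'$ has maximal degree $d'$, then $\|A'-\Eb A\|_2\le Cs^{3/2}(\sqrt{\hat d}+\sqrt{d'})$. Apply this with $s=r+1$ to the bipartite graph with biadjacency matrix $\Xi$. There $n=2N$, $\hat d\le2d$, and the two copies of $\mathcal H$ contain at most $2N/d$ vertices.
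\end{proof}

\begin{Lemma}\label{lem:norm}
On $E^N$, for random $y\in\R^N$ and $z\in\R^q$,
\begin{gather*}
\frac1N\sum_i\E|y^i|\le\|y\|_w,\qquad\|\av y\|_{L^2}\le C\|y\|_w,\qquad\|z^N\|_w\le\sqrt2\,\|z\|_{L^2},\\
\|Wy\|_w\le\kappa d^{-1/2}\|y\|_w,\qquad\|\Delta_ty\|_w\le\kappa d^{-1/2}\varphi_t\|y\|_w .
\end{gather*}
\end{Lemma}
\begin{proof}
The first four bounds follow from the definition of $E^N$ and the Cauchy--Schwarz inequality. For the last, write $\Delta_t=\sum_{h,\ell}\phi_t^{\ell\to h}P_hWP_\ell$. The coordinate projection $P_h$ on $I_h$ is a contraction for $\|\cdot\|_w$.
\end{proof}

\begin{Lemma}\label{lem:max}
Under Assumption \ref{ass:U}, there are $C$ and $c\le1$ such that the following holds on $E^N\cap\{\|\zeta\|_\infty\le c\}$. If $b\ge0$ and deterministic vectors $f_t\succeq0$ satisfy $f_t\preceq L(|\Phi|*f)_t+b\one$ for $t\le T$, then
\[
\max_{t\le T}\|f_t\|_\infty\le C\big(b+\max_{t\le T}\|f_t\|_w\big).
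\]
\end{Lemma}
\begin{proof}
Suppose first that $\rho(\bar M)<1$, and let $v=(I-\bar M)^{-1}\one\succeq\one$. For $i\in I_h$ and small $c$,
\[
\big(L\,\Sm(|\Phi|)v^N\big)^i\le(\bar Mv)^h+C\zeta^i\le v^h-\tfrac12 .
\]
So $F=\max_{i,\,t\le T}f_t^i/v^{\cl(i)}$ satisfies $F\le(1-\frac1{2\|v\|})F+b$, which suffices.

Suppose now that $d\ge N^\varepsilon$. Let $n=\lceil1/\varepsilon\rceil$ and $A=\Xi/d$. Then $|\Phi_t|\preceq\varphi_tA$ and $\|A\|_\infty\le2$. Iterating the hypothesis $n$ times gives $f_t\preceq Cb\one+L^n(\varphi^{*n}*A^nf)_t$. Moreover,
\[
A^n=W^n+\sum_{k=0}^{n-1}A^k(\Eb A)W^{n-1-k}.
\]
For deterministic $y$ we have $\|(\Eb A)y\|_\infty\le\|y\|_w$ and $\|W^ny\|_\infty\le\sqrt N\kappa^nd^{-n/2}\|y\|_w\le\kappa^n\|y\|_w$. Hence $\|A^ny\|_\infty\le C\|y\|_w$, and the claim follows.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:scale}}\label{pf:scale}

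The weights will be longest-path potentials, a classical device in matrix scaling \cite{SS}. Step 2 uses the disjoint-family method of Erd\H os and Tetali \cite{ET}. Throughout, $d_0$ is large in terms of $r$, and therefore so is $N$.

Let $a_v=d^{-1}\sum_j(\xi^{j\to v}+\xi^{v\to j})$ be the normalised total degree of $v$. A \emph{path} $\gamma$ is a directed path through $|\gamma|\ge1$ distinct nodes. Its excess is $\ex(\gamma)=\sum_{v\in\gamma}(a_v-17)$, and it is \emph{heavy} if $\ex(\gamma)>0$. We use the same terms for simple directed cycles, loops included.

\medskip\noindent\emph{Step 1: heavy paths are short.}
Let $\Sigma_m$ be the sum of $\prod_{k=1}^m e^{d(\ex(\gamma_k)+|\gamma_k|)}$ over ordered $m$-tuples of node-disjoint paths. Fix $m$ disjoint sequences of distinct nodes, with $n$ nodes in total. The sum of their degrees is at most twice the number of edges touching them. There are at most $2nN$ possible such edges, and $n-m$ specified ones must be present for the sequences to be paths. The expected contribution to $\Sigma_m$ is thus at most
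\[
\Big(\frac{e^2d}N\Big)^{n-m}\Big(1+\frac{(e^2-1)d}N\Big)^{2nN}e^{-16dn}\le N^{m-n}e^{-dn},
\]
because $e^2d\le e^{2d}$ and $2(e^2-1)\le13$. Summing over the sequences and their lengths gives
\begin{equation}\label{eq:moment}
\Eb\Sigma_m\le(2Ne^{-d})^m .
\end{equation}
So $G=\{\Sigma_1\le N^{r+2}\}$ has probability at least $1-N^{-r-1}$. On $G$, every path satisfies
\begin{equation}\label{eq:short}
\ex(\gamma)+|\gamma|\le n_*:=(r+2)\frac{\ln N}d .
\end{equation}
In particular, heavy paths and heavy cycles have fewer than $n_*$ nodes. If $n_*\le1$ there are none, and the conclusions of Steps 2 and 3 hold trivially on $G$. Until Step 4 we assume $n_*>1$, that is, $d<(r+2)\ln N$.

Consider a walk from $v$ that follows a uniformly chosen outgoing edge at each step. On $G$, it follows a given path $\gamma$ from $v$ with $n\le n_*$ nodes with probability at least
\[
\prod_{j\in\gamma}(de^{a_j})^{-1}\ge d^{-n}e^{-n_*-16n}\ge(e^{17}d)^{-n_*}.
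\]
For each $n$ these probabilities sum to at most one. Hence the number of paths from $v$ with at most $n_*$ nodes is at most
\[
Q:=(e^{18}d)^{n_*}=N^{(r+2)(18+\ln d)/d}\le N^{1/10}.
\]
The same bound holds for paths ending at $v$. At most $Q^2$ such paths therefore contain $v$.

\medskip\noindent\emph{Step 2: heavy paths are rare.}
Let $X=\sum_{\gamma\text{ heavy}}e^{2\ex(\gamma)}$. On $G$, the heavy paths meeting a given heavy path contribute at most $n_*Q^2e^{2n_*}\le Q^3$ to $X$. Take $m=\lceil(r+1)\ln N\rceil$. On $G\cap\{X>N/d\}$, choosing disjoint heavy paths one after another shows that
\[
\Sigma_m\ge(X-mQ^3)^m\ge\Big(\frac N{2d}\Big)^m .
\]
By \eqref{eq:moment}, $\Pb(G\cap\{X>N/d\})\le(4de^{-d})^m\le N^{-r-1}$.

\medskip\noindent\emph{Step 3: few edges at a node lie on heavy cycles.}
Call an edge \emph{exceptional} if it lies on a heavy cycle. Let $B(i)$ be the set of endpoints of paths from $i$ with at most $n_*$ nodes, so that $i\in B(i)$. On $G$ we have $|B(i)|\le N^{1/10}$, and every exceptional edge $j\to i$ has $j\in B(i)$.

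A path from $i$ uses no edge entering $i$, so $B(i)$ is independent of these edges. Let $s=\lceil2r+6\rceil\le d$. The probability that $|B(i)|\le N^{1/10}$ and that at least $s$ edges lead from $B(i)$ to $i$ is at most $(N^{1/10}d/N)^s\le N^{-r-3}$. The same argument applies to the reversed graph. Thus on $G$, outside an event of probability at most $N^{-r-1}$, every node has at most $d$ incoming and $d$ outgoing exceptional edges.

\medskip\noindent\emph{Step 4: the weights.}
Assume from now on that $X\le N/d$ and that the conclusions of Step 3 and Lemma \ref{lem:llv} hold. This has probability at least $1-4N^{-r-1}\ge1-N^{-r}$.

Give an edge $j\to i$ the length $-34$ if it is exceptional, and $\frac12(a_i+a_j)-34$ otherwise. No cycle has positive length. Indeed, all edges of a heavy cycle are exceptional, and the length of any other cycle is at most its excess.

Let $\ln w_j\ge0$ be the largest length of a directed walk from $j$, the trivial walk included. By erasing cycles, we see that the maximum is attained by a path. For an edge $j\to i$, $\ln w_j$ is at least the length of that edge plus $\ln w_i$. Hence
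\begin{equation}\label{eq:ratio}
\frac{w_i}{w_j}\le e^{34}\ \text{ on all edges},\qquad\frac{w_i}{w_j}\le e^{34}e^{-(a_i+a_j)/2}\ \text{ on non-exceptional edges}.
\end{equation}
Since $ae^{-a/2}\le1$, all row and column sums of $\tilde\Xi=D\Xi D^{-1}$ are at most $2e^{34}d$.

Let $\mathcal H$ be the set of starting nodes of heavy paths. A path with $n\ge2$ nodes has length at most $\sum_{v\in\gamma}a_v-34(n-1)\le\ex(\gamma)$. So for $j\notin\mathcal H$ we have $w_j=1$, and also $a_j\le17$. Furthermore,
\begin{equation}\label{eq:mass}
|\mathcal H|\le\sum_{j\in\mathcal H}w_j^2\le X\le N/d .
\end{equation}
In particular $N^{-1}\sum_jw_j^2\le2$.

\medskip\noindent\emph{Step 5: the norm.}
Let $\Xi^0$ equal $\Xi$ on $\mathcal H^c\times\mathcal H^c$ and zero elsewhere. Let $\Xi'=\Xi^0+e^{-34}(\tilde\Xi-\Xi^0)$. By Step 4, Lemma \ref{lem:llv} applies to both matrices. Therefore
\[
\|\tilde\Xi-\Eb\Xi\|_2=\big\|e^{34}(\Xi'-\Eb\Xi)-(e^{34}-1)(\Xi^0-\Eb\Xi)\big\|_2\le C\sqrt d .
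\]
Finally, $|w_i/w_j-1|$ is at most $w_i$ if $i\in\mathcal H$, and at most $\one_{\{j\in\mathcal H\}}$ otherwise. The Frobenius norm and \eqref{eq:mass} give
\[
\|D(\Eb\Xi)D^{-1}-\Eb\Xi\|_2^2\le\frac{d^2}{N^2}\Big(N\sum_{i\in\mathcal H}w_i^2+N|\mathcal H|\Big)\le2d .
\]
The triangle inequality completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Fix $T$, and let $\beta_T=\max_{t\le T}\|Y_t\|_w<\infty$. For $t\le T$, Lemma \ref{lem:norm} gives
\begin{equation}\label{eq:DY}
\|(\Delta*Y)_t\|_w\le\kappa\,\Sm(\varphi)\,\beta_Td^{-1/2}.
\end{equation}
By \eqref{eq:split}, the sequence $z=\av Y$ solves \eqref{eq:forced} with
\[
u_t=\av{Y_t-\lambda_t}+\big\langle\psi(x_t)-\psi\big(x_t-(\Delta*Y)_t\big)\big\rangle .
\]
Given $\mathcal F_{t-1}$, the variables $Y_t^i-\lambda_t^i$ are independent and centred. So the $h$th coordinate of the first term has second moment
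\[
N_h^{-2}\sum_{i\in I_h}\E Y_t^i\le N_h^{-2}\sum_{i\in I_h}\E(Y_t^i)^2\le C\beta_T^2/N .
\]
The second term is controlled by \eqref{eq:DY}. Since $d\le N$, we obtain $\|u_t\|_{L^2}\le C\beta_Td^{-1/2}$.

Apply Assumption \ref{ass:S} to each realisation, and then Minkowski's inequality. This gives $\|\av{Y_t}-\bar\lambda_t\|_{L^2}\le C\beta_Td^{-1/2}$. By \eqref{eq:split} and \eqref{eq:DY},
\begin{equation}\label{eq:xx}
\|x_t-\bar x_t^N\|_w\le C\beta_Td^{-1/2},\qquad t\le T .
\end{equation}
On the other hand, $\E(Y_t^i)^2\le\E(1+\lambda_t^i)^2$ and $\bar\lambda$ is bounded. Hence
\[
\beta_T\le C+L\max_{t\le T}\|x_t-\bar x_t^N\|_w\le C+C\beta_Td^{-1/2}.
\]
For $d\ge4C^2$ this yields $\beta_T\le2C$, for every $T$. The first claim now follows from \eqref{eq:xx}, and the second from $\Er_t\le L\|x_t-\bar x_t^N\|_w$.\qed

\subsection{Proof of Theorem \ref{thm:unif}}\label{pf:unif}

We decompose
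\begin{equation}\label{eq:dec}
x_t-\bar x_t^N=\big(\Phi*(\lambda-\bar\lambda^N)\big)_t+\big(\Phi*(Y-\lambda)\big)_t+b_t,\qquad b_t^i=(\Delta*\bar\lambda^N)_t^i=\sum_\ell\theta_t^{\cl(i)\ell}\zeta^{i\ell}.
\end{equation}
Let $f_t^i=\|x_t^i-\bar x_t^{\cl(i)}\|_{L^2}$ and $F_T=\max_{t\le T}\|f_t\|_\infty$. In-degrees are at most $2d$ on our event. So for $k\le T$,
\[
\E\big|\big(\Phi_s(Y_k-\lambda_k)\big)^i\big|^2\le\frac{\varphi_s^2}{d^2}\sum_j\xi^{j\to i}\,\E\lambda_k^j\le\frac{C\varphi_s^2(1+F_T)}d .
\]
Minkowski's inequality in \eqref{eq:dec} gives, for $t\le T$,
\begin{equation}\label{eq:f}
f_t\preceq L(|\Phi|*f)_t+C\zeta+C(1+F_T)d^{-1/2}\one .
\end{equation}
By Theorem \ref{thm:main}, $\|f_t\|_w\le Cd^{-1/2}$. Lemma \ref{lem:max} yields $F_T\le C\|\zeta\|_\infty+C(1+F_T)d^{-1/2}$. For large $d$ the term containing $F_T$ is absorbed. Since $\Er_t^i\le Lf_t^i$, the first bound follows.

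Bernstein's inequality gives $\Pb(|\zeta^{i\ell}|>y)\le2e^{-dy^2/3}$ for $0\le y\le1$. By a union bound, if $d\ge C\ln N$, then
\begin{equation}\label{eq:bern}
\Pb\big(\|\zeta\|_\infty\le C_1\sqrt{\ln N/d}\,\big)\ge1-N^{-r}
\end{equation}
for a suitable $C_1$. This proves the second bound.\qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}

By passing to subsequences, we may assume that $d/N$ converges. The numbers $\bar x_t^h$ are bounded. So for each $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{eq:taylor}
|\psi(\bar x_t^h+y)-\psi(\bar x_t^h)-\psi'(\bar x_t^h)y|\le\eta|y|+C_\eta y^2\qquad\text{for all }t,h,y .
\end{equation}

\noindent\emph{Part (a), Step 1: linearisation.}
Write $y_t\simeq y_t'$ if $\sqrt d$ times the supremum over $t$ of the coordinate average of $\E|y_t-y_t'|$ tends to zero in $\Pb$-probability. By \eqref{eq:taylor} and Theorem \ref{thm:main},
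\begin{equation}\label{eq:a1}
\lambda_t-\bar\lambda_t^N\simeq\psi'(\bar x_t^N)\,(x_t-\bar x_t^N),
\end{equation}
where the product is entrywise. Given $\mathcal F_{t-1}$, the variables $|Y_t^i-\bar Y_t^i|$ are independent and Poisson with means $|\lambda_t^i-\bar\lambda_t^{\cl(i)}|$, and the signs of the differences are fixed. Hence $\|Y_t-\bar Y_t\|_w^2\le Cd^{-1/2}$, and
\begin{equation}\label{eq:a2}
(\Delta*Y)_t\simeq(\Delta*\bar Y)_t,\qquad\av{Y_t-\lambda_t}\simeq\bar\delta_t:=\av{\bar Y_t}-\bar\lambda_t .
\end{equation}
The two errors are $O(d^{-3/4})$ and $O(N^{-1/2}d^{-1/4})$.

Next, fix $h$. The variables $v_j=N_h^{-1}\sum_{i\in I_h}W_{ij}$ are independent and centred under $\Pb$, with variances at most $C/(N^2d)$. For all $k$,
\[
\E\Big|\sum_{j\in I_\ell}v_j\bar Y_k^j\Big|^2\le C\Big(\sum_{j\in I_\ell}v_j\Big)^2+C\sum_{j\in I_\ell}v_j^2 .
\]
The right side does not depend on $k$ and has mean at most $C/(Nd)$. Thus $\av{(\Delta*\bar Y)_t}\simeq0$. With \eqref{eq:split}, \eqref{eq:a1} and \eqref{eq:a2}, this shows that $\delta=\av Y-\bar\lambda$ satisfies
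\[
\delta_t\simeq J_t(K*\delta)_t+\bar\delta_t .
\]
Apply Assumption \ref{ass:S} with forcing $su$, and differentiate at $s=0$. The solution of \eqref{eq:lin} is then bounded by $g*\|u\|$, so $\|H_{t,k}\|\le(\varphi*g)_{t-k}$. This bound is summable, and hence $(K*\delta)_t\simeq\sum_{k<t}H_{t,k}\bar\delta_k$. By \eqref{eq:split}, $x_t-\bar x_t^N\simeq\Gamma_t$, where
\[
\Gamma_t^i=b_t^i+\sum_{k<t}\sum_jc_{t,k}^{ij}\big(\bar Y_k^j-\bar\lambda_k^{\cl(j)}\big),\qquad c_{t,k}^{ij}=\phi_{t-k}^{\ell\to h}W_{ij}+\frac{H_{t,k}^{h\ell}}{N_\ell}\quad(i\in I_h,\ j\in I_\ell),
\]
and $b_t$ is as in \eqref{eq:dec}.

\medskip\noindent\emph{Part (a), Step 2: normal approximation.}
A Bernoulli variable $\xi$ of mean $p$ satisfies $(\xi-p)^2=p(1-p)+(1-2p)(\xi-p)$. Therefore $d\sum_{j\in I_\ell}W_{ij}^2=V^{h\ell}+O(\zeta^i)$ for $i\in I_h$. Expanding $(c_{t,k}^{ij})^2$ gives, uniformly in $t$,
\[
d\operatorname{Var}_{\PP}\Gamma_t^i=(\tau_t^h)^2+O(\zeta^i).
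\]
For independent Poisson variables $P_n$, the Wasserstein-1 distance between $\sum c_n(P_n-\E P_n)$ and the centred normal law of the same variance is at most $\sum|c_n|^3\E P_n/\sum c_n^2\E P_n\le\max|c_n|$ \cite{PSTU}. Here $|c_{t,k}^{ij}|\le C/d$. With $\mathcal Z$ standard normal,
\[
\sqrt d\,\E|\Gamma_t^i|=\E\Big|\sum_\ell\theta_t^{h\ell}\sqrt d\,\zeta^{i\ell}+\tau_t^h\mathcal Z\Big|+O\big(d^{-1/2}+\sqrt{\zeta^i}\big).
\]
The average of the error term over $i$ tends to zero in probability, because $\Eb\zeta^i\le Cd^{-1/2}$.

The vectors $(\sqrt d\,\zeta^{i\ell})_\ell$, $i\in I_h$, are i.i.d. Their coordinates are independent with variances $V^{h\ell}$, and are asymptotically normal by Lindeberg's theorem. Since second moments are bounded, the Wasserstein-1 distance between their empirical law and $\mathcal N(0,\operatorname{diag}(V^{h\ell})_\ell)$ tends to zero in probability. The main term above is a Lipschitz function of this vector, uniformly in $t$. Consequently
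\[
\sup_t\Big|\frac{\sqrt d}{N_h}\sum_{i\in I_h}\E|\Gamma_t^i|-\sqrt{\frac2\pi}\sqrt{(\sigma_t^h)^2+(\tau_t^h)^2}\Big|\to0 .
\]
With \eqref{eq:a1}, this proves the limit. For times $t\le T$, this proof and that of Theorem \ref{thm:main} use Assumption \ref{ass:S} only up to time $T$, where it is automatic. This gives the claim for fixed $t$.

\medskip\noindent\emph{Part (b).}
Put $\chi=\sqrt{\ln N/d}\to0$ and $A=\Xi/d$. We work on $E^N$ and on the event in \eqref{eq:bern}. Let $f$ be as in \eqref{eq:f}, and let $f'=L|\Phi|*f$. Lemma \ref{lem:norm} gives $\|Ay\|_w\le C\|y\|_w$, so $\|f_t'\|_w\le Cd^{-1/2}$. Convolving \eqref{eq:f} with $L|\Phi|$ gives
\[
f'\preceq L|\Phi|*f'+CA\zeta+Cd^{-1/2}\one .
\]
By Lemma \ref{lem:max}, $\sup_t\|f_t'\|_\infty\le C(\|A\zeta\|_\infty+d^{-1/2})$.

We claim that $\|A\zeta\|_\infty=o(\chi)$ in probability. For fixed $i$, the variables $U_j=\xi^{j\to i}\min(\zeta^j/(C_1\chi),1)$, $j\ne i$, are independent under $\Pb$ and lie in $[0,1]$. Their means sum to at most $Cd/\sqrt{\ln N}$. For any $\eta>0$ and large $N$,
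\[
\Pb\Big(\sum_{j\ne i}U_j>\eta d\Big)\le\exp\big(-\eta d+Cd/\sqrt{\ln N}\big)\le N^{-2}.
\]
The term $j=i$ adds at most $C_1\chi/d$ to $(A\zeta)^i$. A union bound proves the claim.

By \eqref{eq:dec}, we now have $\|x_t^i-\bar x_t^{\cl(i)}-b_t^i\|_{L^2}=o(\chi)$, uniformly in $i$ and $t$. With \eqref{eq:taylor}, it follows that
\begin{equation}\label{eq:b1}
\Er_t^i=\psi'(\bar x_t^{\cl(i)})\,|b_t^i|+o(\chi)\qquad\text{uniformly in }i,t .
\end{equation}

Fix $h$ and $a\in\R^q$, and let $s_a^2=\lim\sum_\ell a_\ell^2V^{h\ell}$. The variables $X_i=\sum_\ell a_\ell\zeta^{i\ell}$, $i\in I_h$, are i.i.d. Each $\sqrt{d\ln N}\,X_i$ is a sum of independent centred terms of size $O(\chi)$. So for every real $y$,
\[
\ln\Eb\exp\big(y\sqrt{d\ln N}\,X_i\big)=\big(y^2s_a^2/2+o(1)\big)\ln N .
\]
The G\"artner--Ellis theorem gives $\Pb(|X_i|>y\chi)=N^{-y^2/(2s_a^2)+o(1)}$ for $y>0$. If $s_a=0$, this probability decays faster than any power of $N$. By independence, $\chi^{-1}\max_{i\in I_h}|X_i|\to\sqrt2\,s_a$ in probability.

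On the event in \eqref{eq:bern}, the left side is a $C_1$-Lipschitz function of $a$. The convergence is therefore uniform over bounded sets of $a$. Take $a=(\theta_t^{h\ell})_\ell$ and use \eqref{eq:b1}.\qed

\subsection{Proof of Theorem \ref{thm:iff}}\label{pf:iff}

By \eqref{eq:growth}, there are $C$ and $L'$ with $\psi(x)\le C+L'x_+$ and $L'\rho(\Sm(K_+))<1$. Write $\hat a(s)=\sum_ta_ts^t$ for generating functions.

\medskip\noindent\emph{(i)$\Rightarrow$(ii).}
The sequence $R=\sum_n(JK)^{*n}$ has generating function $(I-J\hat K)^{-1}$. It is summable by Wiener's lemma. Fix $\eta>0$ with $\eta\,\Sm(\|R\|)\Sm(\varphi)<1$. Then fix $\epsilon>0$ such that $|\psi'(x)-\psi'(x_\infty^h)|\le\eta$ whenever $|x-x_\infty^h|\le2\epsilon$.

Let $\omega\in\Omega_B$, let $z$ solve \eqref{eq:forced}, and put $\tilde x_t=\mu_t+(K*z)_t$. Below, $g_1,g_2,\dots$ are non-negative summable sequences that do not depend on $u$ or $\omega$. The non-negative sequence $y=z-u$ satisfies
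\[
y\preceq C\one+L'K_+*y+L'(\varphi*\|u\|)\one .
\]
By Lemma \ref{lem:conv}, there is $B'\ge B$ such that the projection $z_t'$ of $z_t$ on $[0,B']^q$ satisfies
\begin{equation}\label{eq:box}
\|z_t-z_t'\|\le(g_1*\|u\|)_t .
\end{equation}
For $u=0$, this shows that $\bar\lambda$ is bounded uniformly on each $\Omega_B$. This consequence uses only \eqref{eq:growth}.

By (i) and this bound, there is $n$ such that $\|\bar x_s-x_\infty\|\le\epsilon$ for all $s\ge n$ and all histories in $\Omega_{B'}$. Put $z_k'=\omega_k$ for $k<0$. For $t\ge n$, restart the unforced equation at time $t-n$ from the history $(z_k')_{k<t-n}$. At times $s\in[t-n,t]$, its recursion differs from that of $z$ only by the forcing $u_s$ and by a change of baseline of size at most $(\varphi*g_1*\|u\|)_s$. Applying the Lipschitz bound over these $n$ steps gives
\begin{equation}\label{eq:near}
\|\tilde x_t-x_\infty\|\le\epsilon+(g_2*\|u\|)_t,\qquad t\ge n .
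\end{equation}

Let $v_t=\psi(\tilde x_t)-\psi(\bar x_t)-J(\tilde x_t-\bar x_t)$. We always have $\|v_t\|\le2L\|\tilde x_t-\bar x_t\|$. There are three cases.
\begin{itemize}
\item If $t\ge n$ and $(g_2*\|u\|)_t\le\epsilon$, both $\tilde x_t$ and $\bar x_t$ lie within $2\epsilon$ of $x_\infty$. Then $\|v_t\|\le\eta\|\tilde x_t-\bar x_t\|$.
\item If $t\ge n$ and $(g_2*\|u\|)_t>\epsilon$, then \eqref{eq:near} gives $\|\tilde x_t-\bar x_t\|\le3(g_2*\|u\|)_t$.
\item If $t<n$, the Lipschitz bound gives $\|\tilde x_t-\bar x_t\|\le C\sum_{k\le t}\|u_k\|$.
\end{itemize}
Put $\delta=z-\bar\lambda$. In all cases $\|v\|\le\eta\,\varphi*\|\delta\|+g_3*\|u\|$. Since $\delta=JK*\delta+u+v$, we have $\delta=R*(u+v)$. Thus
\[
\|\delta\|\le\eta\,\|R\|*\varphi*\|\delta\|+g_4*\|u\| ,
\]
and Lemma \ref{lem:conv} gives (ii).

\medskip\noindent\emph{(ii)$\Rightarrow$(iii).}
This follows from Theorems \ref{thm:scale} and \ref{thm:main}, since $E^N$ does not depend on $\omega$.

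\medskip\noindent\emph{(iii)$\Rightarrow$(i), attraction.}
For large $C$, the map $z\mapsto\psi(\mu+\Sm(K)z)$ preserves the box $0\preceq z\preceq C(I-L'\Sm(K_+))^{-1}\one$. By Brouwer's theorem it has a fixed point $\lambda_\infty$. Take $B\ge\|\lambda_\infty\|$. Fix a large $N$ and a graph on which the bound in (iii) holds. Since $\bar\lambda$ is bounded,
\begin{equation}\label{eq:close}
\sup_{\omega\in\Omega_B}\sup_t\E\|\av{Y_t}-\bar\lambda_t\|\le CN^{-1/2}.
\end{equation}

We use the coupling argument of Br\'emaud and Massouli\'e \cite{BM}. Drive two processes $Y,Y'$, with histories $\omega,\omega'\in\Omega_B$, by the same $\Pi$. Let $G_k=\|Y_k-Y_k'\|_\infty$ for $k\ge0$ and $G_k=\|\omega_k-\omega_k'\|$ for $k<0$. Put
\[
Q_t=\sum_{k<t}G_k\sum_{s\ge t}\varphi_{s-k}.
\]
Given $\mathcal F_{s-1}$, we have $Y_s=Y_s'$ with probability $\exp(-\sum_i|\lambda_s^i-\lambda_s'^{\,i}|)$. If the processes agree on $[t,s)$, this sum is at most $LN\sum_{k<t}\varphi_{s-k}G_k$. Hence
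\begin{equation}\label{eq:couple}
\PP\big(Y_s=Y_s'\text{ for all }s\ge t\mid\mathcal F_{t-1}\big)\ge e^{-LNQ_t}.
\end{equation}
By \eqref{eq:close} and $\sum t\varphi_t<\infty$, we have $\sup_t\E Q_t<\infty$. Fatou's lemma gives $\liminf_tQ_t<\infty$ almost surely. L\'evy's zero--one law and \eqref{eq:couple} then show that $Y$ and $Y'$ eventually agree, almost surely.

Because $\sum t\varphi_t<\infty$, the set $\Omega_B$ is totally bounded for the pseudometric $Q_0$. By \eqref{eq:couple} with $t=0$, there is a finite set of histories with the following property: the process from any $\omega\in\Omega_B$ coincides forever with the process from one of them with probability at least $3/4$.

Now let $\omega'\equiv\lambda_\infty$, for which the mean-field solution is constant. The last two paragraphs give $T$ such that $\PP(Y_t=Y_t')\ge\frac12$ for all $t\ge T$ and $\omega\in\Omega_B$. For these $t$ and $\omega$, \eqref{eq:close} yields
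\[
\tfrac12\|\bar\lambda_t-\lambda_\infty\|\le\E\|\av{Y_t}-\bar\lambda_t\|+\E\|\av{Y_t'}-\lambda_\infty\|\le2CN^{-1/2}.
\]
Since $N$ can be arbitrarily large, $\bar\lambda_t\to\lambda_\infty$ uniformly on $\Omega_B$.

\medskip\noindent\emph{(iii)$\Rightarrow$(i), the determinant.}
Start from the history $\omega\equiv\lambda_\infty$. Then $J_t=J$ and $H_{t,k}=(K*R)_{t-k}$, where $R=\sum_n(JK)^{*n}$. Compare (iii) with Theorem \ref{thm:exact}(a) at each fixed $t$. This gives $\sup_tJ_{hh}\tau_t^h<\infty$ for every $h$. Since $JK*R=R-\iota$, column $\ell$ of $R$ is square summable whenever $\lambda_\infty^\ell>0$.

If $\lambda_\infty^\ell=0$, then $x_\infty^\ell$ minimises $\psi$, so $J_{\ell\ell}=0$. Thus $RJ$ is square summable, and so is $R=\iota+(RJ)*K$. It follows that for $|s|<1$,
\[
\hat R(s)\big(I-J\hat K(s)\big)=I,\qquad\|\hat R(s)\|\le C(1-|s|)^{-1/2}.
\]
In particular the determinant has no zero in the open disc. Suppose that $(I-J\hat K(s_0))y=0$ with $|s_0|=1$. The moment condition makes $\hat K$ Lipschitz on the closed disc. So for $0<a<1$,
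\[
\|y\|=\big\|\hat R(as_0)J\big(\hat K(s_0)-\hat K(as_0)\big)y\big\|\le C(1-a)^{1/2}\|y\| .
\]
Letting $a\to1$ gives $y=0$. This proves (i).\qed

\end{document}
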